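# Memory Bounds for Prefix Isotonic and Unimodal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the memory needed to determine isotonic and unimodal regression errors by scanning the data. Stout's prefix algorithms store $\Theta(n)$ numbers for $n$ points. We show that for exact unimodal regression of weighted data, in the $L_1$ or $L_2$ metric, any algorithm making $r$ scans needs $\Omega(n/r)$ bits. We then allow relative error $\varepsilon$, for integer data, and ignore polylogarithmic factors. With one scan, the memory needed for prefix isotonic regression is $\varepsilon^{-1/2}$ for $L_1$ and $\varepsilon^{-1/3}$ for $L_2$. For $L_1$ unimodal regression it is $\varepsilon^{-1/2}$, whether there is one scan or any fixed number. For $L_2$ unimodal regression with one scan it lies between $\varepsilon^{-2/5}$ and $\varepsilon^{-1/2}$. We do not close this gap, but it shows that the unimodal problem is polynomially harder than the isotonic one. The algorithms are deterministic, and the lower bounds are unconditional and hold for randomized algorithms.

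**Keywords and phrases:** unimodal regression, prefix isotonic regression, scan, data stream, space lower bound, communication complexity

## 1 Introduction

Given data values $y_1,\dots,y_n$, in order of the independent variable, with weights $w_i$, and given $p\in\{1,2\}$, the *norm* of a fit $\hat y$ is
$$\sum_{i=1}^n w_i|y_i-\hat y_i|^p .$$
Let $\mathrm{distl}(m)$ be the least norm of an increasing fit to points $1\ldots m$, and $\mathrm{distr}(m)$ the least norm of a decreasing fit to points $m+1\ldots n$. Monotonicity is never required to be strict. The *prefix isotonic regression* problem is to report $\mathrm{distl}(m)$ for every $m$.

The *cost of the split* $m$ is $\mathrm{distl}(m)+\mathrm{distr}(m)$, and the least cost of a split is the norm of the *unimodal regression*. Each split yields a unimodal fit with mode $m$ or $m+1$. Conversely, the norm of a unimodal fit with mode $m$ is at least the cost of split $m$.

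Stout [14] showed that one scan in each direction determines all of these quantities, so unimodal regression takes no more time than prefix isotonic regression. His scans keep $\Theta(n)$ numbers. We ask how far this can be reduced.

An *$\varepsilon$-estimate* of $v$ is a number in $[v,(1+\varepsilon)v]$, and a split is *$\varepsilon$-optimal* if its cost is an $\varepsilon$-estimate of the least cost. Table 1 gives our bounds for $\varepsilon$-estimates of the norm.

| Problem | Scans | Lower bound | Upper bound |
|---|---|---|---|
| $L_1$ prefix isotonic | 1 | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| $L_2$ prefix isotonic | 1 | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/3}$ |
| $L_1$ unimodal | $r$ | $\varepsilon^{-1/2}/r$ | $\varepsilon^{-1/2}$ |
| $L_2$ unimodal | 1 | $\varepsilon^{-2/5}$ | $\varepsilon^{-1/2}$ |

Table 1: Bits of Memory, Omitting Polylogarithmic Factors

Section 2 reviews earlier work, and Section 3 treats prefix isotonic regression. Section 4 contains the main results: a one-scan algorithm for unimodal regression, a construction of data having many competing modes but small norm, and the lower bounds that follow from it. Section 5 has some closing remarks.

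Throughout, $n$ and the input values and weights are positive integers at most $N$. An algorithm is told $N\ge2$ and $\varepsilon\in[1/N,1]$. A *scan* reads the data once, in either direction, and a one-scan algorithm reads from left to right. A randomized algorithm must give a correct final output with probability $2/3$. Lower bounds in terms of $\varepsilon$ assume that $\varepsilon$ is sufficiently small and that $N\ge\varepsilon^{-c}$, for an absolute constant $c$. We write $x_+$ for $\max(x,0)$ and $\lg$ for $\log_2$.

## 2 Previous Work

The algorithms in [14] pool adjacent violators (PAV) [2], and retain every level set because a later point may merge with any of them. Rote [12] describes the state of an $L_1$ scan as a convex function of the last fitted value, a view we also use.

We know of no earlier memory bounds for the problems in Table 1. For the Hamming distance to monotonicity, Saks and Seshadhri [13] give a randomized one-scan approximation in $O(\varepsilon^{-1}\log^2n)$ space. Chan and Chen [6] study multiple scans for planar convex hulls, which are closely related to exact $L_2$ isotonic regression.

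The nearest quantitative results concern summaries of an unordered set from which a sum such as $\sum w_i|y_i-t|^p$ can be estimated for a given $t$. The exponent $1/2$ occurs for sums of hinge functions [1] and for medians on a line [7]. Li, Lin and Woodruff [9] obtain $1/(p+1)$ when $p$ is not an even integer. Section 3 adapts such techniques to ordered data, using the merging scheme of Bentley and Saxe [4]. The unimodal problem requires more, since its state is a minimum over all possible modes and is not convex.

We use two standard facts about randomized communication with error $1/3$. Both hold with shared random bits. In each, Alice has $a\in\{0,1\}^k$.

- *Augmented indexing* [3, 10]. If Bob has $j$ and $a_1,\dots,a_{j-1}$, then a single message from Alice that lets him determine $a_j$ needs $\Omega(k)$ bits.
- *Disjointness* [8]. If Bob has $b\in\{0,1\}^k$, then deciding whether $a_j=b_j=1$ for some $j$ needs $\Omega(k)$ bits, however many messages are exchanged.

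If Alice holds an initial segment of the data and Bob the rest, they can simulate a one-scan algorithm by sending its memory once, and an $r$-scan algorithm by sending it at most $2r$ times.

## 3 Prefix Isotonic Regression

We work with decreasing fits, since reflecting the values handles increasing ones. For a block $B$ of consecutive points and $s\ge t$, let $K_B(s,t)$ be the least norm of a decreasing fit to $B$ with values in $[t,s]$. If $B'$ immediately follows $B$, then
$$K_{BB'}(s,t)=\min_{t\le u\le s}\bigl(K_B(s,u)+K_{B'}(u,t)\bigr). \tag{1}$$

Figure 1 keeps approximations of $K_B$ for $O(\log N)$ blocks. The operation *merge* applies (1) exactly to two summaries, and *reduce* shortens the result.

```
do i = 1, n
    push reduce(summary of point i) onto the stack
    while the top two blocks have equal length do
        replace them by reduce(merge(left one, right one))
    endwhile
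    {report on points 1...i}
    merge and reduce a copy of the stack, from left to right
enddo
```
Figure 1: Scanning with Summaries

> **Observation 1:** If reduce changes the represented function by a factor of at most $1+\eta$, then each report is within a factor $(1+\eta)^{2\lg N+1}$ of the truth. This is because (1) is monotone and homogeneous, so the error factor of a merge is at most the larger error factor of its inputs.

Thus we may take $\eta=\Theta(\varepsilon/\log N)$. The form of the summary depends on the metric.

### 3.1 $L_2$ Prefix Isotonic Regression

Suppose the decreasing regression of $B$ has norm $E$, and its level sets have values $\mu$ and weights $W_\mu$. For $e=0,1,2$ put
$$U_e(s)=\sum_{\mu\ge s}W_\mu(\mu-s)^e,\qquad \bar U_e(t)=\sum_{\mu\le t}W_\mu(t-\mu)^e .$$
The best fit within $[t,s]$ is the regression truncated to that interval, and the residuals sum to zero on each level set [11]. Hence
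$$K_B(s,t)=E+U_2(s)+\bar U_2(t).$$
A summary is therefore a number $E$ and a decreasing weighted list. To merge, concatenate the lists, apply PAV, and add the resulting norm to the two values of $E$.

To reduce, let $\gamma=\eta^{1/3}$. Cut the list into maximal runs on which each of the six monotone quantities $U_e,\bar U_e$, evaluated at the list values, is identically zero or varies by a factor of at most $1+\gamma$. In each run keep the two end points. By Carathéodory's theorem, the interior points can be replaced by at most three of them, with new nonnegative weights, preserving $\sum W_\mu$, $\sum W_\mu\mu$ and $\sum W_\mu\mu^2$.

Consider a run with extreme values $a<b$ and interior weight $\omega$. Its contribution to $U_2(s)$ is unchanged unless $a<s<b$, and then it changes by at most $\omega(b-a)^2$. Comparing $U_e(a)$ with $U_e(b)$ gives
$$\omega\le\gamma U_0(b),\qquad (b-a)U_0(b)\le\gamma U_1(b),\qquad 2(b-a)U_1(b)\le\gamma U_2(b).$$
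The change is thus at most $\gamma^3U_2(b)/2\le\eta U_2(s)/2$. The same holds for $\bar U_2$.

After reducing, round all numbers to multiples of $N^{-c}$. This changes $K$ by $O(N^{3-c})$. Additive errors add under (1), so for a suitable constant $c$ their total is below $\varepsilon/100$. This is harmless, since a nonzero norm is at least $1/2$ and an estimate below $1/4$ can be reported as 0.

Because of the rounding, the nonzero values of the six quantities after the next merge lie between $N^{-O(1)}$ and $N^{O(1)}$. There are therefore $O(\gamma^{-1}\log N)$ runs. Scaling the report up slightly makes its error one-sided.

**Theorem 1** *One deterministic scan, using $\varepsilon^{-1/3}\log^{O(1)}N$ bits, can report an $\varepsilon$-estimate of the $L_2$ value of $\mathrm{distl}(m)$ upon reading each point $m$.* □

### 3.2 $L_1$ Prefix Isotonic Regression

The method here works for both metrics, and Section 4 uses it for both.

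First we restrict fitted values to multiples of $N^{-2}$. For $L_1$ this loses nothing, since there is an optimal fit consisting of data values. For $L_2$, rounding the level sets adds at most $1/(4N^2)$ to a nonzero norm, a factor of at most $1+\varepsilon/4$. After rescaling, all fits take values in $\{0,\dots,M\}$, where $M=N^3$. Until the end of this subsection, and in Section 4.1, all functions and norms refer to this grid. Write $\Delta f(t)=f(t+1)-f(t)$.

A *kernel* is a function $\alpha(s)+\beta(t)$, where $\alpha$ and $\beta$ are nonnegative and convex, $\alpha$ is decreasing with $\alpha(M)=0$, and $\beta$ is increasing. For a single point, $K$ is the kernel $w(y-s)_+^p+w(t-y)_+^p$.

Applying (1) to kernels $(\alpha,\beta)$ and $(\alpha',\beta')$ gives another. If $\mu$ minimizes the convex function $G=\beta+\alpha'$, its two parts are
$$\alpha(s)+G(\min(s,\mu))-G(\mu)\qquad\text{and}\qquad\beta'(t)+G(\max(t,\mu)). \tag{2}$$

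> **Observation 2:** Let $f\ge0$ be convex and monotone, with the nonzero values of $f$ and $|\Delta f|$ in $[2^{-\lambda},2^\lambda]$. The grid can be cut into $O(\lambda/\sqrt\eta)$ intervals, sharing endpoints, such that on each interval the chord of $f$, and any line supporting $f$ at an interior grid point, differ from $f$ by at most $\eta f$.

To see this, suppose $f$ is increasing and let $\gamma=\sqrt\eta$. Classify positive numbers by $\lfloor\log_{1+\gamma}(\cdot)\rfloor$, with zero in its own class. Cut wherever $\Delta f$ changes class, and at both ends of any step across which $f$ changes class. On an interval $[a,b]$ with an interior point, all slopes lie in $[d,(1+\gamma)d]$, where $d=\Delta f(a)$. The differences in question are then at most
$$\gamma d(b-a)\le\gamma\,(f(b)-f(a))\le\gamma^2f(a).$$

To reduce a kernel, apply Observation 2 to $\alpha$ and $\beta$. Subdivide each interval into $O(\log M)$ pieces whose lengths are powers of 2, and interpolate linearly. The result is a kernel that is no smaller than the original and at most $1+\eta$ times it. Each reduction adds at most $\lg M$ binary places, so all numbers have $O(\log^2N)$ bits and $\lambda=O(\log^2N)$. The report is the value of the kernel at $(M,0)$.

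**Theorem 2** *For $L_1$ or $L_2$, one deterministic scan, using $\varepsilon^{-1/2}\log^{O(1)}N$ bits, can report an $\varepsilon$-estimate of $\mathrm{distl}(m)$ upon reading each point $m$.* □

### 3.3 Lower Bounds

Our examples have real values and weights. Appendix A converts them to unweighted integer data.

Let $z_i=i/(3k)$ for $1\le i\le3k$, and let $R_0(u)=\frac13\sum_i(z_i-u)_+^p$. Put $u_j=(j+\frac12)/k$ for $0\le j<k$. For $1\le j\le k-2$ define
$$\phi_j(u)=\frac1{12}\sum_{e=0}^3\kappa_e\,(z_{3j+e}-u)_+^p,$$
where $\kappa=(1,-1,-1,1)$ for $p=1$ and $\kappa=(-1,3,-3,1)$ for $p=2$.

These coefficients annihilate polynomials of degree $p$, so $\phi_j$ vanishes outside $(j/k,(j+1)/k)$. It has a local maximum at $u_j$, with value
$$\delta=\frac1{36k}\quad(p=1),\qquad\delta=\frac1{72k^2}\quad(p=2).$$
For bits $b_1,\dots,b_{k-2}$, let $R_b=R_0-\sum b_j\phi_j$. Then $R_b(u)=\sum_i w_i(z_i-u)_+^p$ for weights $w_i\in[\frac1{12},\frac7{12}]$. In particular $R_b$ is convex, and
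$$R_b(u_j)=R_0(u_j)-\delta b_j\le2k .$$

> **Observation 3:** If a convex function $F$ has a subgradient of absolute value at most $G$ at $t$, and $W\ge G$, then $\min_u\bigl(F(u)+W|u-t|^p\bigr)$ lies in $[F(t)-G^2/W,\,F(t)]$. This follows by bounding $F$ below by its supporting line.

Suppose Alice holds $b$ and presents the weighted points $z_i$ in increasing order. Bob appends the value $u_j$ with weight $k^6$. The norm of the increasing regression is $\min_u(R_b(u)+k^6|u-u_j|^p)$, which is $R_b(u_j)-O(k^{-4})$. An $\varepsilon$-estimate reveals $b_j$ when $2k\varepsilon\le\delta/4$, so the memory has $\Omega(k)$ bits.

**Theorem 3** *For $p\in\{1,2\}$, any randomized one-scan algorithm giving an $\varepsilon$-estimate of $\mathrm{distl}(n)$ needs $\Omega(\varepsilon^{-1/(p+1)})$ bits, even for unweighted data.* □

## 4 Unimodal Regression

### 4.1 A One-Scan Algorithm

One could start a decreasing scan each time $\mathrm{distl}$ grows by a factor of $1+\varepsilon$, but this multiplies the memory by about $1/\varepsilon$. Instead we let many splits share one convex function.

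For a block of points $a+1\ldots b$ and a split $a\le m<b$, let
$$f_m(t)=K_{m+1\ldots b}(M,t),\qquad D_m(t)=\mathrm{distl}(m)+f_m(t),$$
and let $W_m$ be the total weight of points $m+1\ldots b$. Both $f_m(t)$ and $W_m$ decrease with $m$.

> **Observation 4:** If $m<m'$, $W_m\le2W_{m'}$ and $f_m(0)\le2f_{m'}(0)$, then $f_m(t)\le64f_{m'}(t)$ for all $t$.

For the proof, take $p$th roots so that the triangle inequality applies, and put $x=f_{m'}(t)^{1/p}$. The best decreasing fit $z$ on $m+1\ldots b$ is within $2x$ of the data. Let $z'$ attain $f_{m'}(t)$. On $m'+1\ldots b$ we have $(t-z)_+\le|z'-z|$, so there $(t-z)_+$ has length at most $3x$.

Now $(t-z)_+$ is increasing, and points $m+1\ldots m'$ weigh no more than the later ones. Its length on all of $m+1\ldots b$ is therefore at most $6x$. Hence the decreasing fit $\max(z,t)$ is within $8x$ of the data, as required.

Write $f\succeq g$ if $f-g$ is convex and increasing. For a kernel $(\alpha',\beta')$ define
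$$Tf(t)=\beta'(t)+\min_{s\ge t}\bigl(f(s)+\alpha'(s)\bigr).$$
For the exact kernel of the next block, $T$ extends $f_m$ and $D_m$ over that block.

> **Observation 5:** If $f$ and $g$ are convex and $f\succeq g$, then $Tf$ and $Tg$ are convex and $Tf\succeq Tg$.

Indeed, with $F=f+\alpha'$ we have $\Delta Tf=\Delta\beta'+(\Delta F)_+$, and similarly for $g$. Thus
$$\Delta(Tf-Tg)=\min\bigl((\Delta F)_+,\ \Delta(f-g)\bigr),$$
which is nonnegative and increasing.

The summary of a block consists of its approximate kernel $(\alpha,\beta)$ and a partition of its splits into consecutive groups $1,\dots,q$. Group $i$, whose first split is $m_i$, has a function $g_i\ge0$ and a set of lines of nonnegative slope. Each line is labelled by a split in the group. Let $L_i$ be the maximum of these lines, and put $d_i=g_i-L_i$.

We maintain the following, where $\theta\le2$ bounds the accumulated error factor, including that of the kernel.

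- (a) $\beta=g_1\succeq g_2\succeq\dots\succeq g_q\succeq0$.
- (b) $g_i-\ell\ge D_m$ for each line $\ell$ of group $i$ with label $m$.
- (c) $g_i\le\theta f_{m_i}$, and $d_i\le\theta D_m$ for every $m$ in group $i$.
- (d) $g_i\le128\,d_i$.

The single point $a+1$ has one group, with $g_1=\beta$ and one constant line labelled $a$. The constant is minus an $(\varepsilon/4)$-estimate of $\mathrm{distl}(a)$, supplied by running the algorithm of Section 3.2 alongside. Thus initially $\theta=1+\varepsilon/4$.

*Merging.* A convex increasing function on the grid is the maximum of the lines through its consecutive points. Call these *its lines*. Let $T$ be given by the kernel of the right block. In each group of the left block, replace $g_i$ by $Tg_i$, and replace each line $\ell$ by the lines of
$$Tg_i-T(g_i-\ell),$$
all with the label of $\ell$. Observation 5 shows that this is legitimate, and it replaces $d_i$ by $Td_i$. Then append the groups of the right block.

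Property (a) follows from Observation 5, since $T0=\beta'$ and, by (2), $T\beta$ is the second part of the new kernel. Properties (b)–(d) follow because $T$ is monotone, the kernel lies between the true one and $\theta$ times it, and $T(Cf)\le C\,Tf$ for $C\ge1$.

*Joining groups.* This step resembles the pruning of a smooth histogram [5]. While some $i$ has $g_i\le128\,d_{i+1}$ everywhere, join groups $i$ and $i+1$. To do so, discard $g_{i+1}$ and replace each line $\ell$ of group $i+1$ by the lines of $g_i-g_{i+1}+\ell$, keeping its label. The new $d_i$ is $\min(d_i,d_{i+1})$, and (a)–(d) still hold.

When this stops, let $m=m_i$ and let $m'$ be the last split of group $i+1$. If the hypotheses of Observation 4 held, then (b) and (c) would give
$$g_i\le2f_m\le128f_{m'}\le128\,d_{i+1},$$
and the groups would have been joined. So across any two consecutive groups, $W_m$ or $f_m(0)$ falls by more than half. Both are integers between 0 and $N^{O(1)}$, and hence $q=O(\log N)$.

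*Reducing.* Treat $\alpha$ as in Section 3.2. Apply Observation 2 to every $g_i$ and interpolate them all on one common refinement, again with lengths that are powers of 2. Interpolation is linear and preserves convexity and monotonicity, so (a) is preserved.

Next apply Observation 2 to $H_i=L_i-L_i(0)$. Keep one line attaining $L_i$ at each cut point, and one attaining it at an interior point of each interval that has one. Discard the other lines. Neither operation can violate (b).

Each $D_m$ is increasing, so (b) and (c) give $d_i(0)\le2d_i(t)$. With (d) this yields
$$H_i=g_i-d_i-g_i(0)+d_i(0)\le129\,d_i .$$
Thus $d_i$ rises by at most $\eta g_i+\eta H_i\le257\eta\,d_i$, and (c) holds with $\theta$ multiplied by $1+257\eta$. Also $d_i$ rises at least as much as $g_i$ does, which preserves (d).

**Theorem 4** *For $L_1$ or $L_2$, one deterministic scan, using $\varepsilon^{-1/2}\log^{O(1)}N$ bits, can report for every initial segment an $\varepsilon$-estimate of the norm of its unimodal regression, together with an $\varepsilon$-optimal split.*

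**Proof:** Use these summaries in Figure 1, choosing $\eta=\Theta(\varepsilon/\log N)$ so that the reductions contribute a factor of at most $1+\varepsilon/4$. Then $\theta\le(1+\varepsilon/4)^2<2$. Report $\min_id_i(0)$ and the label of a line attaining it. The split after the last point can be ignored, since it is no better than the one before. Correctness follows from (b) and (c), because the total error, including that of the grid, is at most $(1+\varepsilon/4)^3\le1+\varepsilon$.

A reduced summary has $\eta^{-1/2}\log^{O(1)}N$ numbers, each of $O(\log^2N)$ bits. The lines created while merging and joining need not be stored. Any one of them can be recomputed from the two input summaries by looping over the grid. □

### 4.2 Data with Many Competing Modes

For lower bounds we want $k$ splits, each of which can be made best by later data. Since the error is relative, the total norm must also be small.

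Fix *slopes* $\sigma_j\in(0,1]$, *targets* $\tau_j\in[0,1]$ and *heights* $h_j>2$, for $1\le j\le k$. The data begins with an *anchor* of value $h_0=2$, followed by $k$ pairs. Pair $j$ consists of

- a low point, with value $-h_j$ and weight $v_j+\sigma_jh_j^{1-p}$, and then
- a high point, with value $h_j$ and weight $v_j$.

Let $\omega_j$ be the total weight of the pair, and $q_j(u)$ its norm when both points are fitted by $u$. Then
$$q_j(u)=q_j(0)+p\sigma_ju+(p-1)\omega_ju^2\qquad(0\le u\le h_j), \tag{3}$$
and by convexity $q_j$ is strictly increasing on $[0,\infty)$. Let $A_j$ be the norm of the increasing regression through pair $j$, so $A_0=0$. We will choose the $v_j$ so that
$$A_j=A_{j-1}+q_j(\tau_j). \tag{4}$$
Then, if the decreasing part of a fit is flat at level $u\ge0$, moving pair $j$ to the increasing part helps exactly when $u>\tau_j$.

Suppose we have bounds $V_j$, and each $j$ has a *parent* $\pi<j$ such that $h_\pi<h_i$ for all $\pi<i\le j$ and
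$$V_j(h_j-h_\pi)^p\ \ge\ (2p-1)(j-\pi)h_\pi+2(p-1)h_\pi^2\sum_{\pi<i\le j}V_i . \tag{5}$$
Put $\Lambda=\sum_j(2V_j+h_j^{1-p})(2h_j)^p$, and give the anchor weight $2\Lambda$. Whenever $v_j\le V_j$ for all $j$, we have $\sum q_j(2)\le\Lambda$.

> **Observation 6:** There are weights $v_j\in[0,V_j]$ satisfying (4), where $v_j$ depends only on the first $j$ slopes and targets.

Suppose $v_1,\dots,v_{j-1}$ have been chosen. Both sides of (4) are continuous in $v_j$, so it suffices to compare them at $v_j=0$ and $v_j=V_j$, and then take the least solution.

Let $v_j=0$. The constant fit 2 has norm at most $\Lambda$, so an optimal increasing fit exceeds 1 at the anchor, and hence everywhere. Pair $j$ then contributes at least $q_j(1)$, and $A_j\ge A_{j-1}+q_j(\tau_j)$.

Let $v_j=V_j$. We claim that some optimal fit through pair $\pi$ ends at the value $h_\pi$. This is clear for $\pi=0$. Otherwise, if the low point of pair $\pi$ were fitted above $h_\pi$, that pair would contribute more than $q_\pi(h_\pi)>q_\pi(\tau_\pi)$, contradicting (4) for $\pi$. So its high point may be fitted by $h_\pi$, as claimed.

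Extend this fit at level $h_\pi$, except that the high point of pair $j$ is fitted exactly. By (3) and (5), and since $h_\pi^2/h_i\le h_\pi$,
$$A_j\le A_\pi+\sum_{\pi<i\le j}q_i(h_\pi)-V_j(h_j-h_\pi)^p\le A_\pi+\sum_{\pi<i\le j}q_i(0)\le A_{j-1}+q_j(\tau_j).$$
This proves Observation 6.

It remains to satisfy (5) with $\Lambda$ small. With a single height, every parent is the anchor and one obtains only $\Lambda=O(k^2)$. A hierarchy of heights lets nearby modes share the benefit of one heavy high point.

*Heights for $L_1$.* Let $h_j$ be 2 plus the number of 1s in the binary expansion of $j$, and obtain $\pi$ by clearing the last 1. Every $i$ with $\pi<i\le j$ has more 1s than $\pi$, and $V_j=(j-\pi)h_\pi$ satisfies (5). The sum of $j-\pi$ over all $j$ is $O(k\log k)$, so
$$\Lambda=O(k\log^3k). \tag{6}$$

*Heights for $L_2$.* Here raising a stretch of pairs also has a cost proportional to their weight, so the heights must grow faster. Let $H=\lceil\lg\lg k\rceil$, and put
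$$B_e=\bigl\lceil2k^{2^{-e}}\bigr\rceil,\qquad n_e=B_{e+1}\cdots B_H,\qquad Y_0=2,\qquad Y_e=4\sqrt{B_e}\,Y_{e-1}.$$
Then $n_H=1$, and $n_0\ge2^{H-1}k>k$ for large $k$.

The *level* of $j$ is the least $e$ such that $n_e$ divides $j$. If $j\ge1$ has level $e$, set $h_j=Y_e$ and $V_j=n_e/Y_{e-1}$, and let $\pi$ be the largest multiple of $n_{e-1}$ below $j$. Then $h_\pi\le Y_{e-1}$ and $j-\pi<n_{e-1}$, and all indices in $(\pi,j]$ have level at least $e$.

At most $n_{e-1}/n_{e'}$ of these indices have level $e'$, so
$$\sum_{\pi<i\le j}V_i\le n_{e-1}\sum_{e'\ge e}\frac1{Y_{e'-1}}\le\frac{2n_{e-1}}{Y_{e-1}} .$$
The right side of (5) is therefore at most $7n_{e-1}Y_{e-1}$. The left side is at least $V_j(3Y_e/4)^2=9n_{e-1}Y_{e-1}$, so (5) holds.

There are at most $k/n_e$ indices of level $e$, and together they contribute $O(kB_eY_{e-1})$ to $\Lambda$. Since $B_e\le3k^{2^{-e}}$, we have $Y_{e-1}\le2\cdot7^{e-1}k^{1/2-2^{-e}}$. Hence
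$$\Lambda=O(7^Hk^{3/2})=O(k^{3/2}\log^3k). \tag{7}$$

Now let Alice hold the anchor and the pairs, and let Bob append any decreasing sequence. The least norm of a decreasing fit to his points with values at most $u$ is $R(u)=\sum w_i(y_i-u)_+^p$.

Let $Q_j(u)$ be the least norm of a decreasing fit to pairs $j+1\ldots k$ with values at least $u$. This is a convex function of $u$. For $u\ge0$ it equals $\sum_{i>j}q_i(u)$, because a pair fitted by $z\ge z'\ge u$ contributes at least $q_i(z')\ge q_i(u)$. The cost of the split after pair $j$, or after the anchor if $j=0$, is
$$c_j=A_j+\min_u\bigl(Q_j(u)+R(u)\bigr). \tag{8}$$

> **Observation 7:** The split inside pair $j$ costs at least $\min(c_{j-1},c_j)$, the split before the anchor costs at least $c_0$, and any split after one of Bob's points costs at least $c_k=A_k$. Hence the unimodal norm is $\min_jc_j\le\Lambda$.

The last two claims are immediate. For the first, a fit for that split either rises across the pair, and is then admissible for the split after it, or falls, and is then admissible for the split before it.

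### 4.3 One Scan for $L_2$

Use the heights giving (7). Given bits $a_1,\dots,a_k$, Alice sets $\sigma_i=1$ and $\tau_i=(i-a_i)/k$. Bob, who has $j$ and $a_1,\dots,a_{j-1}$, appends the single value $t=j/k$ with weight $k^2\Lambda^2$.

The slope of each $Q_i$ at $t$ lies in $[0,\Lambda]$. By (4), (8) and Observation 3, the unimodal norm is within $k^{-2}$ of
$$\min_m\bigl(A_m+Q_m(t)\bigr)=Q_0(t)+\min_m\sum_{i\le m}\bigl(q_i(\tau_i)-q_i(t)\bigr).$$
The terms of the sum are nonpositive for $i\le j$ and nonnegative for $i>j$, so $m=j$ attains the minimum.

Bob can compute the terms with $i<j$. Alice sends him the three coefficients of $Q_0$, to sufficient accuracy, in $O(\log k)$ bits. The remaining term is 0 if $a_j=0$, and by (3) it is at most $-2/k$ if $a_j=1$. Thus an $\varepsilon$-estimate solves augmented indexing whenever $\varepsilon\Lambda\le1/k$. Choosing $k$ as large as (7) permits gives the following.

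**Theorem 5** *Any randomized one-scan algorithm giving an $\varepsilon$-estimate of the norm of the $L_2$ unimodal regression needs*
$$\Omega\bigl(\varepsilon^{-2/5}/\log^{6/5}(1/\varepsilon)\bigr)$$
*bits, even for unweighted data.* □

### 4.4 Several Scans

A second scan would let Alice learn the value Bob is testing, so he must test all of the modes at once. Let Alice have bits $a_j$ and Bob have bits $b_j$, for $1\le j\le k-2$, with both taken to be 0 for $j=0,k-1,k$. Bob appends the points $z_i$ of Section 3.3 in decreasing order, weighted so that $R=R_b$.

Let $F_j=-R_0'(u_j)/p$ for $j<k$, and let $u_k=1$ and $F_k=0$. Then $u_j$ minimizes $pF_ju+R_0(u)$. Call this minimum $\rho_j$. Since $\phi_j$ has a local maximum at $u_j$, the point $u_j$ is also a local minimum of $pF_ju+R_b(u)$. By convexity it is a global one, so
$$\min_u\bigl(pF_ju+R_b(u)\bigr)=\rho_j-\delta b_j. \tag{9}$$

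Alice uses
$$\sigma_j=F_{j-1}-F_j,\qquad \tau_j=\frac{\rho_{j-1}-\rho_j+\delta(a_{j-1}-a_j)}{p\sigma_j}.$$
These are admissible. The definition of $R_0$ gives $0<\sigma_j\le1$, and for $j<k$ it gives $\sigma_j=1$ if $p=1$ and $\sigma_j\ge2/(3k)$ if $p=2$. The minimality of $\rho_{j-1}$ and $\rho_j$ places $(\rho_{j-1}-\rho_j)/(p\sigma_j)$ in $[u_{j-1},u_j]$. The term involving $\delta$ moves this by less than $1/(2k)$, and not at all when $j=k$. Hence $\tau_j\in[0,1]$.

By (3) and convexity, $Q_j(u)\ge Q_j(0)+pF_ju$ for every real $u$. At $u_j$ the excess is at most $(p-1)\sum_{i>j}\omega_i$. Also, by (3) and (4),
$$A_j=\sum_{i\le j}q_i(0)+\rho_0-\rho_j-\delta a_j+(p-1)\sum_{i\le j}\omega_i\tau_i^2 .$$
Substituting these and (9) in (8), and writing $C=Q_0(0)+\rho_0$, we obtain
$$c_j=C-\delta(a_j+b_j)+e_j,\qquad 0\le e_j\le(p-1)\sum_{i=1}^k\omega_i . \tag{10}$$

**Theorem 6** *Consider a randomized algorithm making $r$ scans.*

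- *For $L_1$, if it gives either an $\varepsilon$-estimate of the unimodal norm or an $\varepsilon$-optimal split, then it needs $\Omega\bigl(\varepsilon^{-1/2}/(r\log^{3/2}(1/\varepsilon))\bigr)$ bits, even for unweighted data.*
- *For $L_1$ or $L_2$, if it gives either the exact unimodal norm or an optimal split, then it needs $\Omega(n/r)$ bits on data with at most $n$ points and integer values and weights at most $n^c$, where $c$ is an absolute constant.*

**Proof:** For $L_1$ use the heights giving (6). Here $e_j=0$. For $L_2$ use $h_j=k^4$, $V_j=k^{-4}$ and $\pi=0$. For large $k$ these satisfy (5), with $\Lambda=O(k^5)$ and $e_j\le3k^{-3}\le\delta/4$.

Suppose $\varepsilon\Lambda\le\delta/4$. If some $j$ has $a_j=b_j=1$, then by (10) an $\varepsilon$-estimate is at most $C-3\delta/2$. Otherwise it is at least $C-\delta$. Alice knows $C$, so the estimate decides disjointness.

An $\varepsilon$-optimal split decides it as well. By Observation 7, Alice obtains from the split at most two indices $j$. If the strings intersect, one of these has $c_j\le C-3\delta/2$ and hence $a_j=b_j=1$. The players check this with $O(\log k)$ further bits.

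Thus a memory of $S$ bits satisfies $2rS+O(\log k)=\Omega(k)$. For $L_1$, (6) allows $k=\Theta(\varepsilon^{-1/2}/\log^{3/2}(1/\varepsilon))$, which gives the first claim. The weighted data has $5k+1$ points, which gives the second. □

## 5 Final Comments

We have shown that the linear memory of the algorithms in [14] is unavoidable, apart from word length, for exact unimodal regression with a fixed number of scans. With relative error $\varepsilon$, the first three problems in Table 1 are settled up to polylogarithmic factors, the third for fixed $r$.

The exact bound is due to the unknown mode. An exact increasing regression can be written out using $O(\log N)$ scans and $O(\sqrt n\log N)$ bits, much as for convex hulls of sorted points [6]. The indices where the smallest optimal fit exceeds $t$ form the shortest final segment minimizing the sum of the right derivatives of $w_i|y_i-t|^p$ (see [15]), and one scan finds this segment with $O(\log N)$ bits. Fitted values are fractions with denominators at most $N^2$, so simultaneous bisections determine the fit at every $\lceil\sqrt n\rceil$th index. A last scan stores and solves each intervening stretch in turn. With the same number of scans, unimodal regression needs $\Omega(n/\log N)$ bits.

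The main question left is the exponent for one-scan $L_2$ unimodal regression. We have proved only that it lies between $2/5$ and $1/2$. Any polynomial improvement of (7) would raise the lower bound. We have also made no attempt to minimize the logarithmic factors or the running time of our algorithms.

## A Integer and Unweighted Data

Each example has $O(k)$ points, with values and weights of absolute value $k^{O(1)}$. Optimal fits can be taken within the range of the data. Hence, for a suitable constant $c$, rounding every value and weight to a multiple of $k^{-c}$, keeping weights positive, changes every isotonic norm and split cost by less than $k^{-3}$. Every argument above has slack $\Omega(k^{-2})$. Each player can do this rounding alone, and a fixed translation and rescaling then gives positive integers of size $k^{O(1)}$.

To remove the weights, replace a point of weight $w$ by $w$ consecutive copies, giving $k^{O(1)}$ points in all. In a monotone fit, giving all copies the best of their fitted values preserves monotonicity and does not increase the norm. Thus isotonic norms, and the costs of splits between original points, are unchanged.

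For a split among the copies of one point, the same replacement gives a fit admissible for the split just before them or the one just after. Its cost is therefore at least the smaller of those two costs, and Observation 7 continues to hold.
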